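# A Homological Classification of Jacobian Tests as Constraint Qualifications for Continuous Constraints Differentiable at One Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Pareto problems in $\mathbb R^n$ with $r$ equality constraints that are continuous near the optimal point and Fréchet differentiable at it, with a Jacobian matrix of rank $\rho$, $1\le\rho<n$. A Jacobian test is a list of families of $\rho+1$ constraints whose gradients must be linearly dependent near the point. For constraints without gradients there, this is understood through uniform limits on $(\rho+1)$-dimensional slices. For every Jacobian matrix we determine exactly which tests are constraint qualifications in this class. The criterion is a condition on integer homology if $\rho\ge2$, and a connectedness condition on a graph if $\rho=1$. When it holds, we obtain a Kuhn-Tucker minimum principle for objectives and inequalities with convex Hadamard derivatives, under a Mangasarian-Fromovitz condition on the inequalities and the set constraint. When it fails, the point can be an isolated feasible point. We also prove that the tests that are qualifications for $C^1$ constraints all remain so for everywhere differentiable constraints if and only if $\rho=1$ or $r\le\rho+2$.

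**AMS Subject Classification:** 90C29, 90C46, 26B10, 05B35

**Key Words:** Pareto problems, minimum principle, constraint qualification, constant rank, pointwise differentiability, matroid homology

## 1. Introduction

When the gradients of the equality constraints are linearly dependent, the Fritz John minimum principle holds whatever the objective is. A useful optimality condition then requires a constraint qualification.

Halkin [11] showed that the multiplier rule needs the equality constraints only to be continuous near the optimal point and differentiable at it. This line was continued in [7, 8, 14]. Giorgi, Jiménez and Novo [10] treated Pareto problems with a set constraint under the same hypothesis. For dependent gradients, their Kuhn-Tucker conditions rest on the Bender or Abadie qualification [10, Proposition 3.4]. These are assumptions on the tangent cone of the feasible set, and it remains to decide when the data guarantee them.

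For continuously differentiable constraints, the usual guarantees require certain families of gradients to stay linearly dependent near the point. Examples are the constant rank condition of Janin [13], its relaxations [2, 16], constant positive linear dependence [3], and their conic and Banach space versions [1, 4]. Their proofs use the continuity of the derivative. The Lipschitz version of Xu and Ye [20] uses limits of subgradients in its place.

We ask which requirements of this kind are constraint qualifications under Halkin's hypothesis. Let the Jacobian matrix have rank $\rho$, $1\le\rho<n$, and prescribe any list of families of $\rho+1$ constraints that must be dependent. For merely continuous constraints, dependence is defined by uniform approximation on slices (Definition 2.2). It has its usual meaning for differentiable or Lipschitz constraints.

Theorem 3.1 gives a necessary and sufficient condition for every matrix and every list. For $\rho\ge2$, some integer cycle formed by the bases among the gradients must fail to be a boundary of unlisted families. The constant rank condition is the simplest case. Some lists qualify only because of torsion. Others qualify for $C^1$ constraints but fail for everywhere differentiable ones.

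For $\rho\ge2$, the maps that prove necessity are only continuous away from the optimal point. For the smaller class of everywhere differentiable maps we determine exactly when all $C^1$ qualifications survive (Theorem 5.6), but outside that range we do not classify the individual lists.

Section 2 defines the tests and the criterion. Section 3 states the classification and proves sufficiency, and Section 4 proves necessity. Section 5 gives the minimum principle and examines particular tests.

Three ideas come from other fields. The cycles of Lemma 3.2 are a geometric form of Björner's basis for the homology of a matroid [6]. Cubical complexes with prescribed directions are used as in Bestvina and Brady [5]. Lemma 4.1 follows the idea of the dimension-raising maps of Keldysh [15] and Walsh [19]. We prove the versions that we need.

## 2. Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm in the space of variables and $\|\cdot\|$ for the maximum norm in $\mathbb R^r$. Put $K=\{1,\dots,r\}$. A subscript $I\subset K$ selects the components, or rows, indexed by $I$. We use cellular homology and the Hurewicz theorem as in [12], and general position and regular neighborhoods as in [18].

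**Definition 2.1.** Let $x_0\in M\subset\mathbb R^n$.

(a) The cone of attainable directions $A(M,x_0)$ consists of the $v$ with $\operatorname{dist}(x_0+tv,M)/t\to0$ as $t\to0^+$. The tangent cone $T(M,x_0)$ requires this only along some sequence.

(b) The cone $IT_s(M,x_0)$ consists of the $v$ for which there are $\delta>0$ and $t_i\to0^+$ with $x_0+t_iv'\in M$ whenever $|v'-v|<\delta$.

We study the problem
$$\text{(MP)}\qquad \operatorname{Min}\{f(x):x\in S\cap Q\},\qquad S=\{x: g(x)\le0,\ h(x)=0\},$$
where $f,g,h$ take values in $\mathbb R^p,\mathbb R^m,\mathbb R^r$. Minima are local weak Pareto minima. We put $H=h^{-1}(0)$ and denote by $J_0$ the set of inequalities active at $x_0$. The Hadamard derivative and subdifferential of a function $\varphi$ are
$$d\varphi(x_0,v)=\lim_{(t,v')\to(0^+,v)}\frac{\varphi(x_0+tv')-\varphi(x_0)}t,\qquad \partial_H\varphi(x_0)=\{\xi:\langle\xi,\cdot\rangle\le d\varphi(x_0,\cdot)\}.$$
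The linearized cone $C(S,x_0)$ consists of the $v\in\operatorname{Ker}\nabla h(x_0)$ with $dg_j(x_0,v)\le0$ for $j\in J_0$. Strict inequalities define $C_0(S,x_0)$. The negative polar cone of $P$ is $P^*$.

From now on, $L$ is an $r\times n$ matrix with rows $a_k$ and rank $\rho$, where $1\le\rho<n$, and $d=\rho+1$. The class $\mathcal H(L)$ consists of the maps $h$ that are continuous on an open ball around $x_0$, vanish at $x_0$, and are Fréchet differentiable at $x_0$ with $\nabla h(x_0)=L$.

**Definition 2.2.** A *test* is a collection $\mathcal D$ of $d$-element subsets of $K$, called the *listed* sets.

(a) A $C^\infty$ map $F$ into $\mathbb R^r$ is *$\mathcal D$-degenerate* if, for each $I\in\mathcal D$, the gradients $\nabla F_k$, $k\in I$, are linearly dependent at every point.

(b) A continuous map $h$ on an open set *passes* $\mathcal D$ if, on every compact convex $d$-dimensional subset $X$ of its domain, it is a uniform limit of $\mathcal D$-degenerate maps defined on $X$.

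Passing a test is preserved by locally uniform limits. To compare it with conditions on gradients, we use a rounding map.

Let $0<\eta<\delta/2$. Take a nondecreasing $C^\infty$ function $\theta$ that equals $i\delta$ on $[(i-\frac12)\delta+\eta,(i+\frac12)\delta-\eta]$ for $i\in\mathbb Z$, increases strictly between these intervals, and fixes the points $(i+\frac12)\delta$. For $\|\xi\|\le\delta$, the map
$$\Theta(y)=(\theta(y_k-\xi_k))_{k\in K}$$
is a *staircase* of mesh $\delta$, offset $\xi$ and width $\eta$. It moves points by at most $2\delta$. Coordinate $k$ is *in transition* at $y$ if $y_k-\xi_k$ is within $\eta$ of $\delta(\mathbb Z+\frac12)$. The other components of $\Theta$ are constant near $y$, with values in $\delta\mathbb Z$.

**Lemma 2.3.** *Consider finitely many pairs $(Z,I)$, where $Z\subset\mathbb R^r$ is compact and its projection $Z_I$ has empty interior. For every $\delta>0$ there is a staircase of mesh $\delta$ such that, for each pair, no point near $Z$ has all the coordinates of $I$ in transition.*

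*Proof.* Choose $\xi$ so that each $Z_I$ misses $\xi_I+\delta(\mathbb Z+\frac12)^I$. This excludes finitely many closed nowhere dense sets of offsets. Then take $\eta$ small. □

**Proposition 2.4.** *Let $h$ be continuous on an open set $U$.*

*(i) If $h_I(U)$ has empty interior for each $I\in\mathcal D$, then $h$ passes $\mathcal D$.*

*(ii) Let $h$ be everywhere differentiable or locally Lipschitz. Then $h$ passes $\mathcal D$ if and only if each listed family of gradients is linearly dependent almost everywhere.*

*Proof.* (i) Apply Lemma 2.3 to the pairs $(h(X),I)$. If $F$ is smooth and close enough to $h$ on $X$, then near each point one component of $\Theta\circ F$ from each listed family is constant. Thus $\Theta\circ F$ is $\mathcal D$-degenerate, and it is within $3\delta$ of $h$.

(ii) Suppose that dependence holds almost everywhere. By Fubini's theorem, almost every small translate $X'$ of $X$ meets the exceptional set in a set of $d$-dimensional measure zero. Moreover, $X'$ is a countable union of measurable sets on which $h$ is Lipschitz [9, 3.1.8]. By the area formula [9, 3.2.3], $h_I(X')$ is null for $I\in\mathcal D$. Argue as in (i), and let the translation tend to zero.

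Conversely, suppose that $\nabla h_I(x)$ has rank $d$. Take a small ball $X$ centered at $x$ in a $d$-plane on which this derivative is invertible. By degree theory, every continuous map uniformly close to $h_I$ on $X$ covers an open set. By Sard's theorem, $F_I(X)$ is null if $F$ is $\mathcal D$-degenerate and $I\in\mathcal D$. So $h$ cannot pass a test that lists $I$. □

We now define the criterion. A *basis* is a set $B\subset K$ of $\rho$ indices with independent rows. A *relation* is a vector $\nu$ with $\sum\nu_ka_k=0$. Let $K_0$ be the set of indices that belong to every basis, or equivalently at which every relation vanishes. Put $K_1=K\setminus K_0$, and number $K_1$ before $K_0$.

On the free abelian group with generators $e_I$, $I\subset K$, define
$$\partial e_I=\sum_{i\in I\cap K_1}s(i,I)\,e_{I\setminus\{i\}},\qquad s(i,I)=(-1)^{\#\{j\in I:\,j<i\}}.$$
Then $\partial^2=0$. Let $\mathcal Z(L)$ be the group of integer combinations $z$ of bases with $\partial z=0$. Let $\mathcal B(\mathcal D)$ be the group generated by the $\partial e_I$ with $\#I=d$ and $I\notin\mathcal D$.

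**Definition 2.5.** For $\rho\ge2$, the test $\mathcal D$ is *valid* for $L$ if
$$\text{(HC)}\qquad \mathcal Z(L)\not\subset\mathcal B(\mathcal D).$$
For $\rho=1$, regard $\mathcal D$ as a graph on $K$. It is *valid* if

(GC) the subgraph induced on $\{k:a_k\ne0\}$ is connected, and every other index has a neighbor in it.

Condition (HC) depends only on the set of bases, and it can be decided by integer linear algebra. Let $\Delta_{\mathcal D}$ be the simplicial complex formed by all sets with at most $\rho$ elements and the unlisted sets with $d$ elements. If $K_0=\emptyset$, then (HC) says that the inclusion of the complex of independent sets in $\Delta_{\mathcal D}$ is nonzero on $\tilde H_{\rho-1}(\,\cdot\,;\mathbb Z)$.

For comparison, we record the elementary answer for $C^1$ maps. Each listed set $I$ with $\operatorname{rank}L_I=\rho$ supports a nonzero relation $\nu^I$, unique up to a factor.

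**Proposition 2.6.** *If the $\nu^I$ span all relations, then $A(H,x_0)=\operatorname{Ker}L$ for every $C^1$ map $h\in\mathcal H(L)$ that passes $\mathcal D$. Otherwise some quadratic $h\in\mathcal H(L)$ passes $\mathcal D$ and vanishes only at $x_0$. The second case occurs when $\rho=1$ and (GC) fails.*

*Proof.* In the first case, for these sets $I$, the matrix $\nabla h_I(x)$ has rank exactly $\rho$ near $x_0$, and its relation varies continuously. Hence $r-\rho$ relations remain independent, and the constant rank theorem applies.

In the second case, choose $c\notin\operatorname{Im}L$ orthogonal to all the $\nu^I$. The matrix $(L_I,c_I)$ has rank at most $\rho$ for every listed $I$. So we can take
$$h(x)=L(x-x_0)+|x-x_0|^2c.\tag{2.1}$$

Let $\rho=1$ and let (GC) fail. If a zero row has no nonzero neighbor, take the corresponding unit vector as $c$. Otherwise, take a nonzero vector of $\operatorname{Im}L$ and replace its entries by zero outside one component of the subgraph. □

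## 3. Jacobian Tests that Are Constraint Qualifications

**Theorem 3.1.** *Let $L$ have rank $\rho$, $1\le\rho<n$, and let $\mathcal D$ be a test. The following are equivalent.*

*(i) $\mathcal D$ is valid for $L$.*

*(ii) Every $h\in\mathcal H(L)$ that passes $\mathcal D$ satisfies $A(H,x_0)=T(H,x_0)=\operatorname{Ker}L$.*

*(iii) For every such $h$, every linear function with a local minimum on $H$ at $x_0$ is a linear combination of the $a_k$.*

*(iv) No such $h$ has $x_0$ as an isolated zero.*

The implications (ii) ⇒ (iii) ⇒ (iv) are immediate, since $\operatorname{Ker}L\ne\{0\}$. We prove (i) ⇒ (ii) here, and (iv) ⇒ (i) in Section 4.

We first represent the elements of $\mathcal Z(L)$ by polytopes. Fix an oriented complement $V$ of $\operatorname{Ker}L$. A *window* is a box $W=\prod_k[p_k,q_k]$ with the following properties:

- $p_k<q_k$ for $k\in K_1$, and $p_k=q_k$ for $k\in K_0$;
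- for each $w\in V$, the rows $a_k$ with $a_kw\in\{p_k,q_k\}$ are independent.

The second requirement excludes only finitely many proper subspaces of the *thresholds* $p_k,q_k$. For a small $\eta_0>0$, it continues to hold for the rows such that $a_kw$ is within $3\eta_0$ of $\{p_k,q_k\}$. At each vertex $w$ of the polytope $\{w\in V:Lw\in W\}$, the active indices form a basis $B(w)$.

For small $\eta\le\eta_0$, define $\chi^\eta:\mathbb R^r\to[0,1]^r$ coordinatewise. For $k\in K_1$, its component is $1$ on $[p_k+\eta,q_k-\eta]$ and $0$ outside $(p_k-\eta,q_k+\eta)$. For $k\in K_0$, it is $0$ up to $p_k-\eta$ and $1$ from $p_k+\eta$ on. It is affine on the remaining intervals.

Let $R$ be the union of the faces of $[0,1]^r$ of dimension at most $\rho$ and of the $d$-faces whose set of directions is unlisted. Let $R^0\subset R$ be the part where some coordinate is $0$ or some coordinate in $K_0$ is $1$. Each open face in $R\setminus R^0$ has a set of directions $I\supset K_0$, and all its other coordinates equal $1$. If we call this face $e_I$, the cellular boundary operator of $(R,R^0)$ is exactly $\partial$.

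For a large ball $D\subset V$, the map $\chi^\eta\circ L$ sends $(D,\partial D)$ into $(R,R^0)$, with values in the $\rho$-skeleton. The preimages of the center of $e_B$ are the vertices $w$ with $B(w)=B$, and each has local degree $\pm1$. The cellular cycle of this map is therefore
$$\zeta(W)=\sum_{w\text{ a vertex}}\pm e_{B(w)}\in\mathcal Z(L),$$
independently of $\eta$. We compare bases by the weight $\sum_{k\in B}2^k$.

**Lemma 3.2.** *(i) Suppose that each $i\in B\cap K_1$ can be replaced in the basis $B$ by a smaller index, giving another basis. Then, for some window, $\zeta(W)$ equals $\pm e_B$ plus a combination of lighter bases.*

*(ii) The cycles $\zeta(W)$ generate $\mathcal Z(L)$.*

*Proof.* (i) Use the coordinates $w_i=a_iw$, $i\in B$, and write $a_jw=\sum_{i\in B}\alpha_{ji}w_i$ for $j\notin B$. The index $j$ can replace $i$ exactly when $\alpha_{ji}\neq0$. For $i\in B\cap K_1$, let $\phi(i)<i$ be the least such $j$. Let $j_1<\dots<j_q$ be the values of $\phi$, and put $B_t=\phi^{-1}(j_t)$. The form $a_{j_t}$ involves every coordinate in $B_t$, and none in $K_0$ or in a later block.

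Consider the system
$$w_k=0\ \ (k\in K_0),\qquad \alpha_{j_ti}w_i\ge0\ \ (i\in B_t),\qquad a_{j_t}w\le N_t\qquad(t=1,\dots,q).$$
Choose the $N_t$ successively. The conditions before step $t$ bound the earlier blocks. Take $N_t$ larger than the greatest absolute contribution of those blocks to $a_{j_t}w$.

The system defines a bounded polytope, and the inequalities indexed by $B_t\cup\{j_t\}$ are never all active. There are $\rho+q$ conditions in total. Hence, at each vertex, exactly one inequality of each group is inactive. The vertex $0$ has basis $B$. All the other vertices have lighter bases, because $\phi(i)<i$.

Complete the system by distant bounds, and perturb the thresholds slightly to obtain a window. Each vertex has exactly $\rho$ active conditions, so the bases of the vertices do not change.

(ii) Let $B$ be the heaviest basis in a nonzero $z\in\mathcal Z(L)$. For $i\in B\cap K_1$, the term $e_{B\setminus\{i\}}$ cancels in $\partial z$. Hence $i$ can be replaced by a smaller index. Subtract from $z$ a multiple of the cycle given by (i), and use induction on the weight. □

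In the next two lemmas,
$$X=\{w\in V:|w|\le\beta\}\times[0,1],$$
and $F:X\to\mathbb R^r$ is a uniform limit of $\mathcal D$-degenerate maps. The faces $t=0$ and $t=1$ are the *bottom* and the *top* of $X$.

**Lemma 3.3.** *If (HC) holds and $F(w,0)=Lw+o(|w|)$, then $F$ has a zero on $\partial X$ other than $(0,0)$.*

*Proof.* Suppose not. We show that $\zeta(W)\in\mathcal B(\mathcal D)$ for every window. By Lemma 3.2, this contradicts (HC).

Let $M=\max_{y\in W}\|y\|$. Choose the ball $D$ so that $\|Lw\|>2(M+3\eta_0)$ outside its interior. Consider $F^\delta(w,t)=F(\delta w,t)/\delta$ on the correspondingly enlarged cylinder $X^\delta$. For small $\delta$,
$$\|F^\delta(w,0)-Lw\|<\eta_0\ \text{ on }D,\qquad \|F^\delta\|>M+3\eta_0\ \text{ on }\partial X^\delta\setminus(\operatorname{int}D\times\{0\}).$$
Indeed, $\|F(w,0)\|\ge\frac12\|Lw\|$ near $w=0$, and $\|F\|$ is bounded away from zero on the rest of $\partial X$.

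Choose a $\mathcal D$-degenerate map $F'$ with $\|F'-F^\delta\|<\eta_0$. If $I$ is listed or has more than $d$ elements, then $F'_I(X^\delta)$ is null. After adding a small constant to $F'$, we may assume that the coordinates of such a set are never all at thresholds. By compactness, $\chi^\eta\circ F'$ maps $X^\delta$ into $R$ for small $\eta$.

This map sends $\partial X^\delta\setminus(\operatorname{int}D\times\{0\})$ into $R^0$. Since $X^\delta$ is a ball, the restriction to $D\times\{0\}$ represents zero in $H_\rho(R,R^0)$.

The linear homotopy from $F'(\cdot,0)$ to $L$ stays within $2\eta_0$ of $L$ on $D$. By the choice of $\eta_0$ and $D$, its composition with $\chi^\eta$ stays in the $\rho$-skeleton and sends $\partial D$ into $R^0$. Thus $\zeta(W)$ is a cellular boundary, that is, $\zeta(W)\in\mathcal B(\mathcal D)$. □

For $\rho=1$, identify $V$ with $\mathbb R$ and rescale the constraints so that each $a_k$ is $0$ or $1$ on $V$.

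**Lemma 3.4.** *Let $\rho=1$ and let (GC) hold. Suppose that $\|F(w,0)-Lw\|\le|w|/10$, and that $F_k(-\beta,t)<0<F_k(\beta,t)$ for all $t$ whenever $a_k=1$. Then $F$ has a zero on the top.*

*Proof.* Fix an integer $N$ and a small $y_0>0$, and put $y_i=8^{-i}y_0$ for $0\le i\le2rN$. Choose a $\mathcal D$-degenerate $F'$ within $y_{2rN}/100$ of $F$. By adding a small constant, make each $y_i$ a regular value of each $F'_k$ and of its restrictions to the bottom and the top.

For $a_k=1$, the level set $F'_k=y_i$ misses the vertical sides and crosses the bottom an odd number of times. It therefore contains an arc $\gamma_{k,i}$ from a bottom point with $w\in[y_i/2,2y_i]$ to a top point $(w_{k,i},1)$.

If $l=k$ or $\{k,l\}\in\mathcal D$, then $F'_l$ is constant on this arc, since $\nabla F'_k\ne0$ there. The constant has absolute value at most $3y_i$. If $a_l=1$, it exceeds $y_i/3$. In that case $\gamma_{l,i+1}$ is disjoint from $\gamma_{k,i}$ and starts to its left, so $w_{l,i+1}<w_{k,i}$.

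Fix $k_0$ with $a_{k_0}=1$. By connectedness,
$$w_{k_0,i+r}<w_{k,i}<w_{k_0,i-r}\qquad\text{whenever }a_k=1.$$
For one of $i=r,3r,\dots,(2N-1)r$, this interval has length at most $2\beta/N$. By (GC), every $|F'_l|$ is at most $3y_0$ somewhere on this interval of the top. Let $N\to\infty$ and $y_0\to0$, and use the uniform continuity of $F$. □

*Proof of Theorem 3.1, (i) ⇒ (ii).* Differentiability gives $A(H,x_0)\subset T(H,x_0)\subset\operatorname{Ker}L$. Let $0\ne v\in\operatorname{Ker}L$ and $\varepsilon>0$. For small $\tau>0$, put
$$F(w,t)=h(x_0+w+t\tau v),\qquad \beta=\varepsilon\tau.$$
Then $F(w,t)=Lw+o(\tau)$ uniformly, and $F(w,0)=Lw+o(|w|)$. So $F$ has no zero on the lateral boundary, and none on the bottom except $(0,0)$. Lemma 3.3, or Lemma 3.4 if $\rho=1$, gives a zero on the top. Hence $\operatorname{dist}(x_0+\tau v,H)\le\varepsilon\tau$ for all small $\tau$. □

## 4. Jacobian Tests that Are Not Constraint Qualifications

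For $\rho=1$, the implication (iv) ⇒ (i) follows from Proposition 2.6. In this section, $\rho\ge2$ and $\mathcal Z(L)\subset\mathcal B(\mathcal D)$.

We have $K_1\ne\emptyset$, since otherwise $e_K\in\mathcal Z(L)$ and $\mathcal B(\mathcal D)=0$. Fix any relation $\nu$ that has no zero entry in $K_1$. After changing the signs of some constraints, $\nu_k>0$ on $K_1$. Put
$$E=\operatorname{Im}L,\qquad Y=E+\mathbb R^r_+.$$
The space $E$ contains $\mathbb R^{K_0}$. On the closed convex cone $Y$ we have $\langle\nu,\cdot\rangle\ge0$, with equality exactly on $E$. Choose $u\in Y\setminus E$, and let
$$X=E+\mathbb R_+u,\qquad X^\circ=X\setminus E.$$
Thus $X\subset Y$ is a half-space of dimension $d\ge3$. Let $\pi$ be a linear projection onto $E+\mathbb Ru$ that preserves $\langle\nu,\cdot\rangle$. Its kernel meets $Y$ only at $0$, so $\|y\|\le C\|\pi y\|$ on $Y$. The letter $C$ denotes constants independent of the index $j$ used below.

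We shall construct a map $G:X\to Y$ that vanishes only at $0$. Its approximations will have enough connections in their domain to let us cancel preimages of opposite sign. The inclusion $\mathcal Z(L)\subset\mathcal B(\mathcal D)$ will ensure that all the preimages forbidden by the test can be cancelled.

Give $Y\setminus\{0\}$ the complete path metric $\ell$ with length element $\|dy\|/\|y\|$. If $\ell(y,y')\le1/10$, the segment $[y,y']$ avoids $0$ and has length at most $2\ell(y,y')$. Put $\varepsilon_j=10^{-3}2^{-j}$.

**Lemma 4.1.** *There are continuous maps $G,G_j:X\to Y$ and sets $\Omega_j\subset M_j\subset X^\circ$, $j\ge1$, with $\Omega_j$ open in $X$, such that:*

*(a) $G_j$ is the identity on $E$, and*
$$C^{-1}\|x\|\le\|G_j(x)\|\le C\|x\|,\qquad \|G_j(x)-G(x)\|\le C\varepsilon_j\|x\|.$$

*(b) $G_j$ maps $\Omega_j$ injectively into $X$, and $G_j(X\setminus\Omega_j)$ has zero $d$-dimensional Hausdorff measure.*

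*(c) In the metric $\ell$, the set $G_j(M_j)$ is $\varepsilon_j$-dense in $Y\setminus\{0\}$. Any two points of $M_j$ whose images are within $8\varepsilon_j$ are joined by a path in $X^\circ$ whose image has diameter at most $30\varepsilon_j$.*

*Proof.* Start with the inclusion $G_0$ and $\Omega_0=X^\circ$. We maintain the following properties, which imply (b):

- $G_j$ is locally Lipschitz on $X^\circ$;
- $G_j$ maps $\Omega_j$ homeomorphically onto $X^\circ\setminus\Sigma_j$, where $\Sigma_j$ lies in countably many rectifiable curves;
- $G_j(X^\circ\setminus\Omega_j)$ lies in countably many Lipschitz images of a two-dimensional square.

*Step 1. Prescribing values on a graph.* Let $\Gamma\subset X^\circ$ be a polygonal graph, locally finite in $X\setminus\{0\}$, and let $\gamma:\Gamma\to Y$ be piecewise linear. Triangulate $X\setminus\{0\}$ with $\Gamma$ as a full subcomplex, so finely that the simplices meeting $\Gamma$ miss $E$. A point of the open star of $\Gamma$ has the form $x=(1-s)p+sq$, where $p\in\Gamma$, $q$ lies in the opposite face, and $0\le s<1$. Define
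$$G_{j+1}(x)=\begin{cases}(1-2s)\gamma(p)+2s\,G_j(p),&s\le\frac12,\\ G_j\big((2-2s)p+(2s-1)q\big),&s\ge\frac12,\end{cases}\tag{4.1}$$
and put $G_{j+1}=G_j$ outside the star.

Outside the tube $\{s\le\frac12\}$, the new map is $G_j$ composed with a homeomorphism onto $X\setminus\Gamma$. Let $\Omega_{j+1}$ be the preimage of $\Omega_j\setminus\Gamma$ under this homeomorphism. The image of the tube is parametrized by $\Gamma\times[0,\frac12]$. Hence the three properties persist.

*Step 2. The abstract graph.* Choose a set $N_{j+1}\subset Y\setminus E$ that is locally finite and $\varepsilon_{j+1}$-dense in $Y\setminus\{0\}$. Require its points in $X$ to avoid $\Sigma_j$ and to be $\varepsilon_{j+1}$-dense in $X\setminus\{0\}$. Join two of its points by an edge when their distance is at most $10\varepsilon_{j+1}$. Let $\gamma$ map each edge onto the corresponding segment.

We shall embed this graph in $X^\circ$, placing each vertex $y\in X$ at its preimage under $G_j$ in $\Omega_j$. Let $M_{j+1}$ consist of $\Omega_{j+1}$ and the embedded vertices.

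For any such embedding, (c) holds at stage $j+1$. To see this, note first that two points of $X^\circ\setminus\Sigma_{j+1}$ can be joined in that set by a nearly straight path with two segments. Indeed, the cones over $\Sigma_{j+1}$ from these points are null, because $d\ge3$. Such paths lift to $\Omega_{j+1}$.

Next, at a vertex with value $y\in X$, the map (4.1) is constant along a radial segment up to $s=\frac12$. Immediately afterwards the segment enters $\Omega_{j+1}$. Thus each point of $M_{j+1}$ is joined to a vertex whose value is within $\varepsilon_{j+1}$ of its own, by a path with image of diameter at most $3\varepsilon_{j+1}$. For two points as in (c), these vertices are equal or adjacent. The resulting path has an image of diameter at most $26\varepsilon_{j+1}$.

*Step 3. The embedding.* For $j=0$, perturb $\pi\circ\gamma$ into an embedding, keeping the vertices in $X$ fixed. This is possible because $d\ge3$. With a small perturbation and a fine triangulation, $\|\pi G_1(x)-x\|\le\|x\|/2$. Hence $\|G_1(x)\|$ is comparable to $\|x\|$.

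For $j\ge1$, place each vertex $y\notin X$ at a point of $M_j$ whose image is within $\varepsilon_j$ of $y$. Adjacent vertices then have $G_j$-images within $10\varepsilon_{j+1}+2\varepsilon_j=7\varepsilon_j$. Join them by the paths in (c), and perturb into a polygonal embedding as before. The graph is locally finite, since $\|G_j(x)\|$ is comparable to $\|x\|$.

On this graph, $\ell(G_j,\gamma)\le50\varepsilon_j$. With a fine triangulation, (4.1) gives $\ell(G_{j+1},G_j)\le101\varepsilon_j$ on $X\setminus\{0\}$. These bounds are summable, so the $G_j$ converge to a map $G$, and (a) holds. □

**Lemma 4.2.** *There is a compact neighborhood $X_0$ of $0$ in $X$ with the following property. For every large $j$ there are $\delta\in(0,\varepsilon_j]$ and a continuous $F:X_0\to\mathbb R^r$ such that $\|F-G\|\le C\varepsilon_j$ and*
$$F_I(X_0)\cap\delta(\mathbb Z+\tfrac12)^I=\emptyset\qquad\text{for all }I\in\mathcal D.$$

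*Proof.* Let
$$U=\{y: y_k<1\text{ for }k\in K_1,\ |y_k|<1\text{ for }k\in K_0\}.$$
Since $\langle\nu,\cdot\rangle\ge0$ on $Y$, the points of $Y$ within distance $1$ of $U$ form a bounded set. By (a), there is $R_1$, independent of $j$, such that $\operatorname{dist}(G_j(x),U)>1$ for $\|x\|\ge R_1$. Put $X_1=\{x\in X:\|x\|\le R_1\}$. Take $\delta\le\varepsilon_j$ with $1/\delta$ an integer, and consider the cubical grid with vertices $\delta\mathbb Z^r$. A $d$-cube is *listed* if its set of directions is listed.

*Step 1. Rounding.* By (b) and Lemma 2.3, there is a staircase $\Theta$ of mesh $\delta$ such that:

- on $G_j(X_1\setminus\Omega_j)$, at most $\rho$ coordinates are in transition;
- on $X\cap G_j(X_1)$, the coordinates in transition are independent linear forms on $E+\mathbb Ru$;
- on $E\cap X_1$, they are independent on $E$.

Then $F=\Theta\circ G_j$ maps $X_1$ into the $d$-skeleton. The center of a $d$-cube has at most one preimage, which lies in $\Omega_j$.

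We use finite integer chains of the open cubes contained in $U$. Their boundary operator $\partial_c$ discards the faces outside $U$. The local degrees of $F$ over the centers define a $d$-chain $\mathbf f$. Its boundary $\mathbf b=\partial_c\mathbf f$ is the chain of $\Theta|_{E\cap X_1}$, because the rest of $\partial X_1$ is mapped outside $U$. Every cube of $\mathbf b$ has a basis as its set of directions.

*Step 2. A filling without listed cubes.* We have $E=E'\times\mathbb R^{K_0}$, and $\Theta$ acts coordinatewise. Hence $\mathbf b=\mathbf b'\times\mathbf i$, where $\mathbf b'$ is a cycle in the coordinates $K_1$, and $\mathbf i$ is the sum of the top-dimensional cubes of $(-1,1)^{K_0}$.

Write a chain in the coordinates $K_1$ as $\sum P_Ie_I$, where $P_I$ is a finitely supported integer function of the lowest corner of the cube. Let $\tau_k$ be translation by $\delta$ in direction $k$, discarding what leaves $U$. Then
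$$\partial_c(Pe_I)=\sum_{i\in I}s(i,I)(\tau_i-1)P\,e_{I\setminus\{i\}}.$$
A power of $\tau_k$ annihilates any given chain, so $\tau_k-1$ has the inverse $-\sum_{q\ge0}\tau_k^q$. Consequently
$$\Psi(Pe_I)=\prod_{k\in K_1\setminus I}(\tau_k-1)P\,e_I$$
is an isomorphism that preserves sets of directions, and $\partial_c\Psi=\Psi\partial$.

At each corner, $\Psi^{-1}\mathbf b'$ thus gives an element of $\mathcal Z(L)$, once $K_0$ is adjoined to its index sets. By hypothesis, this element is the boundary of a combination of unlisted sets. These sets may be taken to contain $K_0$, because $\partial$ preserves $I\cap K_0$. Choose such a combination at each of the finitely many relevant corners, remove $K_0$, apply $\Psi$, and take the product with $\mathbf i$. We obtain a chain $\mathbf c$ without listed cubes such that $\partial_c\mathbf c=\mathbf b$.

Since $1\in K_1$, the cycle $\mathbf c-\mathbf f$ is the boundary of the $(d+1)$-chain
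$$\mathbf n=(\tau_1-1)^{-1}e_{\{1\}}\wedge(\mathbf c-\mathbf f).$$
Here $e_{\{1\}}\wedge e_I$ is $e_{I\cup\{1\}}$ if $1\notin I$, and zero otherwise.

The lowest corners of the cubes of $\mathbf f$ and $\mathbf b$ are within $3\delta$ of $Y$. All the operations above translate corners by vectors in $\mathbb R^r_+$, and $Y+\mathbb R^r_+=Y$. So the same bound holds for $\mathbf n$.

*Step 3. Realizing the filling.* For each cube of $\mathbf n$, counted with multiplicity, (c) provides a point of $M_j$ whose $G_j$-image is within $C\varepsilon_j$ of that cube. For large $j$, these points are interior to $X_1$. Near them, choose tiny disjoint balls that contain no preimage of a center.

Modify $F$ in each ball by inserting the boundary sphere of its cube, with the required orientation. Attach the sphere along a short path in the $d$-skeleton that avoids the centers. The new map $F$ has chain $\mathbf f+\partial_c\mathbf n=\mathbf c$, and $\|F-G_j\|\le C\varepsilon_j$. Each center has finitely many preimages, all as close to $M_j$ as we wish.

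*Step 4. Cancellation.* Let $\sigma\subset U$ be a listed cube. The local degrees over its center add up to zero.

Any two preimages of this center can be joined by a path whose $G_j$-image stays within $C\varepsilon_j$ of $\sigma$. To obtain it, join their $G_j$-images by a short path in $Y\setminus\{0\}$, subdivide that path into steps of $\ell$-length at most $\varepsilon_j$, and apply (c) to each step. For large $j$, the resulting path lies in the interior of $X_1$.

Since $d\ge3$, we can join the preimages for each $\sigma$ by a polygonal tree, so that the trees are disjoint and avoid the preimages of all other centers. Take thin disjoint regular neighborhoods $D_\sigma$ of the trees. They are $d$-balls.

The set $F(D_\sigma)$ lies in a grid box of diameter at most $C\varepsilon_j$. Let $Z$ be the $d$-skeleton of that box with the centers of its $d$-cubes removed. It deformation retracts onto the $\rho$-skeleton, so it is $(\rho-1)$-connected. The sphere $F|_{\partial D_\sigma}$ is zero in $H_\rho(Z)$, because the local degrees add up to zero. As $\rho\ge2$, the Hurewicz theorem extends it to a map $D_\sigma\to Z$. Replace $F$ on $D_\sigma$ by this extension.

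Now $F$ takes values in the $d$-skeleton, misses the center of every listed cube in $U$, and is within $C\varepsilon_j$ of $G$. Choose $X_0\subset X_1$ so that $\|G\|\le1/2$ on it. For large $j$ we have $F(X_0)\subset U$, and the conclusion follows. □

*Proof of Theorem 3.1, (iv) ⇒ (i).* Take $x_0=0$. Let $\omega$ be a continuous, strictly increasing modulus of continuity of $G$ on $X_0$, and put $\phi(x)=\omega^{-1}(|x|^2)/\|u\|$. On a small ball, define
$$h(x)=G(Lx+\phi(x)u).$$
Since $G$ is the identity on $E$, we have $\|h(x)-Lx\|\le|x|^2$. Thus $h\in\mathcal H(L)$. By Lemma 4.1(a), $h$ vanishes only at $0$.

Take $F$ from Lemma 4.2. Approximate $x\mapsto F(Lx+\phi(x)u)$ closely by a smooth map, and compose it with a staircase of mesh $\delta$, zero offset and small width. Near each point, one component from every listed family is then constant. So $h$ is a uniform limit of $\mathcal D$-degenerate maps on the whole ball, and it passes $\mathcal D$. □

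**Remark 4.3.** The counterexample satisfies $\langle\nu,h\rangle\ge0$, where $\nu$ is any prescribed relation without zero entries in $K_1$. For $\rho=1$, the same is achieved by choosing the sign of $c$ in (2.1).

## 5. Kuhn-Tucker Conditions with a Set Constraint

**Theorem 5.1.** *Let $x_0$ be a local weak Pareto minimum of (MP). Assume that:*

*(a) the $f_i$ and the $g_j$, $j\in J_0$, are Hadamard differentiable at $x_0$ with convex derivatives, and the other $g_j$ are continuous at $x_0$;*

*(b) $h\in\mathcal H(L)$ passes a test that is valid for $L$;*

*(c) $P\subset IT_s(Q,x_0)$ is an open convex cone that meets $C_0(S,x_0)$.*

*Then there are $\lambda\ge0$ with $\lambda\ne0$, $\mu\ge0$ and $\nu\in\mathbb R^r$ such that*
$$0\in\sum_{i=1}^p\lambda_i\partial_Hf_i(x_0)+\sum_{j\in J_0}\mu_j\partial_Hg_j(x_0)+\sum_{k=1}^r\nu_k\nabla h_k(x_0)+P^*.\tag{5.1}$$
*If the test in (b) is replaced by any test that is not valid, the statement is false, even for one linear objective, no inequalities and $Q=P=\mathbb R^n$.*

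*Proof.* Let $v\in\operatorname{Ker}L\cap P$. By Theorem 3.1, $v\in A(H,x_0)$. Along the sequence supplied by $IT_s(Q,x_0)$, we therefore find $v_i\to v$ with $x_0+t_iv_i\in H\cap Q$. This is the generalized Bender qualification of [10].

By minimality, the numbers $df_i(x_0,v)$ and $dg_j(x_0,v)$, $j\in J_0$, cannot all be negative. The convex theorem of the alternative [17, Theorem 21.1] gives a nonzero $(\lambda,\mu)\ge0$ with
$$\sum_i\lambda_i\,df_i(x_0,v)+\sum_{j\in J_0}\mu_j\,dg_j(x_0,v)\ge0\qquad(v\in\operatorname{Ker}L\cap P).$$
Condition (c) forces $\lambda\ne0$. Since $P$ is open and meets the kernel, $(\operatorname{Ker}L\cap P)^*=\operatorname{Im}L^{\mathsf T}+P^*$. The convex sum rule gives (5.1). The last assertion follows from Theorem 3.1(iii). □

**Remark 5.2.** For a convex set $Q$, possibly with empty interior, apply the theorem in its affine hull, with $P=\{t(x-x_0):t>0,\ x\in\operatorname{ri}Q\}$. The matrix and the test then refer to the restriction of $h$ to that hull. Condition (c) becomes condition $(CQ_1)$ of [10], and (5.1) holds with the normal cone to $Q$ at $x_0$.

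The same classification governs degenerate inequalities. Suppose that $h$ and $g$ are continuous near $x_0$ and Fréchet differentiable at $x_0$. As in [2], let $J_-$ consist of the $j\in J_0$ for which $\nabla g_j(x_0)$ vanishes on $C(S,x_0)$.

**Corollary 5.3.** *Let the Jacobian matrix $L$ of $(h,g_{J_-})$ at $x_0$ have rank $\rho$, $1\le\rho<n$, and let $\mathcal D$ be a test for this family.*

*(i) If $\mathcal D$ is valid and $(h,g_{J_-})$ passes it, then $C(S,x_0)=A(S,x_0)$. For $Q=\mathbb R^n$ and objectives as in Theorem 5.1 with a local weak Pareto minimum at $x_0$, condition (5.1) holds with $\lambda\neq0$ and $P^*=\{0\}$.*

*(ii) If $\mathcal D$ is not valid, there are such constraints with the same gradients at $x_0$ that pass $\mathcal D$ and have $x_0$ as an isolated feasible point.*

*Proof.* We have $C(S,x_0)\subset\operatorname{Ker}L$, and some $v_0\in\operatorname{Ker}L$ satisfies $\nabla g_j(x_0)v_0<0$ for all $j\in J_0\setminus J_-$.

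(i) Theorem 3.1 gives $v+\varepsilon v_0\in A(S,x_0)$ for $v\in C(S,x_0)$ and $\varepsilon>0$. The cone $A(S,x_0)$ is closed, so the two cones coincide. The theorem of the alternative on $C(S,x_0)$ and Farkas' lemma give the multipliers.

(ii) Apply Farkas' lemma to each $-\nabla g_j(x_0)$, $j\in J_-$, and add the results. We obtain a linear dependence whose coefficients are positive on $J_-$ and nonnegative on $J_0$. Evaluation at $v_0$ shows that they vanish on $J_0\setminus J_-$. Perturb this relation to a relation $\nu$ with no zero entry in $K_1$, and take $(h,g_{J_-})$ from Remark 4.3. At a feasible point, $\sum_{j\in J_-}\nu_jg_j\ge0$ forces $g_{J_-}=0$. So the point is $x_0$. □

### Some Particular Tests

**Bordering minors and constant rank.** Fix a basis $B$ and list the $r-\rho$ sets $B\cup\{k\}$. This test is valid. For $\rho=1$, (GC) is clear. For $\rho\ge2$, number $B$ last. Lemma 3.2(i) gives a cycle containing $\pm e_B$, whereas $e_B$ occurs in no element of $\mathcal B(\mathcal D)$.

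Every larger list is valid too. In particular, for everywhere differentiable or locally Lipschitz $h\in\mathcal H(L)$, hypothesis (b) of Theorem 5.1 holds whenever $\operatorname{rank}\nabla h\le\rho$ almost everywhere. Corollary 5.3 gives the corresponding form of the constant rank of the subspace component condition of [2].

**General position and torsion.** If $r>\rho\ge2$ and every $\rho$ rows are independent, then
$$\mathcal D\text{ is valid}\iff\tilde H_{\rho-1}(\Delta_{\mathcal D};\mathbb Z)\ne0.$$

**Example 5.4.** Take six gradients in general position in a plane. List all triples except
$$123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 245,\ 246,\ 346,\ 356.$$
These ten triangles form the real projective plane, whose first homology group is $\mathbb Z/2$. The test is therefore valid. No basis has all its bordering minors listed, and homology with real coefficients would give the wrong answer.

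**Everywhere differentiable constraints.** The gap between Proposition 2.6 and Theorem 3.1 is already present for maps that have a derivative at every point.

**Example 5.5.** For five gradients in general position in a plane, take $\mathcal D=\{123,145,245\}$. Its three relations are independent, so it is a qualification for $C^1$ maps. We construct an everywhere differentiable counterexample near $0\in\mathbb C\times\mathbb R$, with variables $(w,t)$.

Let $\Theta_1,\Theta_2$ be staircases on $\mathbb C=\mathbb R^2$ of mesh $1$ and width $1/10$, with offsets $0$ and $(\frac12,\frac12)$. Consider squares centered at the points of $(\mathbb Z+\frac12)^2$. The map $\Theta_1$ has rank two only inside those of half-side $1/10$, and $\Theta_2$ is constant on those of half-side $2/5$. Choose a smooth $\chi:\mathbb C\to[0,1]$ that is $0$ on the former squares and $1$ outside the squares of half-side $1/3$.

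Put $\beta_k(z)=1/\Theta_k(1/z)$ and $\beta_k(0)=0$, so that $\beta_k(z)=z+O(|z|^2)$. Let $\kappa$ be a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty]$. Define
$$z=\frac{w|w|^2}{|w|^2+t^4},\qquad u=\big(1-\kappa(|w|/t^2)\chi(1/z)\big)\beta_2(z),$$
with $z=u=0$ when $w=0$. Set $h(0)=0$ and
$$h_k=\operatorname{Re}u+k\operatorname{Im}u\ \ (k=1,2),\qquad h_3=\operatorname{Re}u+3\operatorname{Im}u+t^2\kappa(4|w|/t^2),\qquad h_4+ih_5=\beta_1(z).$$

The map $h$ is smooth for $w\ne0$. Near $(0,t)$ with $t\ne0$ we have $z=O(|w|^3)$, so $h$ is differentiable at that point and only $\nabla h_3$ is nonzero. Since $|z-w|\le t^2/2$, the map is also differentiable at the origin. Its five gradients there are in general position in the $w$-plane.

For $w\ne0$, the listed families are dependent for the following reasons:

- If $\nabla h_4,\nabla h_5$ are independent, then $u$ is locally constant, so $\nabla h_1=\nabla h_2=0$.
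- If $|w|>t^2/2$, then $h_1,h_2,h_3$ are linear functions of $u$.
- If $|w|<t^2$, then $u$ is locally a real multiple of a fixed complex number, so $\nabla h_1,\nabla h_2$ are dependent.

Finally, $h_4=h_5=0$ forces $w=0$, and then $h_3=t^2$. The origin is the only feasible point, and the objective $t$ has no Lagrange multiplier there.

Call a test a *qualification* for a class of maps if $A(H,x_0)=\operatorname{Ker}L$ for every $h\in\mathcal H(L)$ in that class that passes it.

**Theorem 5.6.** *Fix $1\le\rho<n$ and $r\ge\rho$. The following are equivalent.*

*(i) For every $r\times n$ matrix of rank $\rho$, each test that is a qualification for $C^1$ maps is one for everywhere differentiable maps.*

*(ii) $\rho=1$ or $r\le\rho+2$.*

*Proof.* Assume (ii), and let $\mathcal D$ be a qualification for $C^1$ maps. By Proposition 2.6, its relations span all relations, and (GC) holds if $\rho=1$. We show that $\mathcal D$ contains a bordering test if $r\le\rho+2$. Theorem 3.1 then gives (i) in both cases.

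The claim is immediate for $r\le\rho+1$. For $r=\rho+2$, two listed sets $K\setminus\{i\}$ and $K\setminus\{j\}$ of rank $\rho$ have independent relations. A nonzero relation supported in $K\setminus\{i,j\}$ would be proportional to both. Hence $K\setminus\{i,j\}$ is a basis, and both its bordering sets are listed.

Now let $\rho\ge2$ and $r\ge\rho+3$. Enlarge Example 5.5 by $\rho-2$ new variables constrained to vanish, $r-\rho-3$ identically zero constraints, and $n-\rho-1$ unused variables. Adjoin the $\rho-2$ new coordinate constraints to each listed triple. List also every $d$-set that contains an identically zero constraint.

The listed relations span all relations, so the test is a qualification for $C^1$ maps. The enlarged map is everywhere differentiable and passes it. Its kernel contains the $t$-direction, while $t=0$ on its zero set. So (i) fails. □
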